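# The Speed Limit of Delay-Constrained Topology-Transparent Scheduling in MANETs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topology-transparent sequences let a mobile ad hoc network (MANET) reuse slots without tracking its nodes, but their usual guarantees require the interferers to stay the same for a whole sequence period. We determine, up to constant factors, how fast the nodes may move. We use the planar collision model of Deng, Liu, Zhang and Wong, with $N$ pairs, range $\Delta$, density $D$, deadline $T$, a common channel quality and no feedback. Nodes move at most $v$ per slot, along worst-case trajectories that may depend on the sequences but not on private random choices.

We prove that if $v\ge C\Delta/D$, where $C$ is an absolute constant, then for any deterministic sequences some motion destroys every transmission that is not the only one in its slot. Time division multiple access (TDMA) is then exactly optimal among deterministic schemes, for all $N$, $D$ and $T$. Conversely, deterministic sequences attain any fixed average timely throughput below one with $T=O(D)$ when $v$ is a sufficiently small multiple of $\Delta/D$.

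More generally, let each transmitter choose privately from its own pool of $m$ sequences. For a fixed throughput target, a sufficiently large fixed ratio $T/D$ and large $N/D$, the highest tolerable speed is $\Theta(m\Delta/D)$ for $m$ up to a small multiple of $D$. It is infinite for $m\ge T$.

## I. Introduction

A scheduling scheme is *topology-transparent* if it needs no knowledge of which nodes interfere with which. Such schemes were introduced to cope with mobility. The Galois field (GF) sequences of Chlamtac and Faragó [2] and their refinements [3] give every transmitter a collision-free slot in each period against any $D$ interferers. When $N$ is much larger than $D^2$, they can serve the network far more quickly than TDMA.

This guarantee concerns a fixed set of interferers. Deng, Liu, Zhang and Wong [1] studied topology-transparent scheduling with hard deadlines, in a planar model that limits only the local density of transmitters. Their bounds for ALOHA and TDMA allow the topology to change in every slot. Their bounds for the GF scheme require it to be frozen for $T$ sequence periods. They leave the optimal policy open, and they propose hybrid schemes and sequence pools for further study. Two questions follow. How much mobility can *any* deterministic scheme tolerate? How much randomness is needed to tolerate more?

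Worst-case motion with bounded speed has been studied for topology control [4] and for information dissemination [5], [6]. The latter papers are the closest to our mobility model. They do not bound the density, so large groups of nodes can gather near one receiver. Wong [7] accommodates bounded speed by allocating sequences according to location, which the transmitters in [1] do not use. Round robin is known to be optimal for broadcasting under adversarial link faults [8], in a model without geometry or speed. To our knowledge, no earlier work finds the speed at which topology-transparent scheduling stops being useful in a network of bounded density.

We answer both questions in the model of [1], with a speed bound added. The contributions are the following.

- At speed $C\Delta/D$, any deterministic sequences, periodic or not, can be deprived of all spatial reuse. TDMA is then the best deterministic scheme (Theorem 2). The constant is independent of $N$ and $T$, although the network has diameter at least of order $\Delta\sqrt{N/D}$.
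- For pools of $m$ sequences we prove an upper bound on timely throughput and an existence theorem (Theorems 3 and 4). For deadlines proportional to $D$ and large $N/D$, they give the speed limit $\Theta(m\Delta/D)$ for $m$ up to a small multiple of $D$ (Corollary 1).
- For large dense networks with $0<v=o(\Delta/D)$, we bound the optimal deterministic throughput from both sides. The bounds coincide on an arithmetic progression of ratios $T/D$ (Theorem 5).

The constants in Theorems 1–3 are very large. These results are scaling laws, and they do not give a numerical speed limit for a particular system.

Sec. II sets up the model. Secs. III and IV treat deterministic sequences and sequence pools. Sec. V compares the regimes, and Sec. VI concludes. The longer proofs are in the Appendix.

## II. System Model

**Network Topology.** There are $N$ transmitter-receiver pairs, indexed by $[N]=\{1,\dots,N\}$, and $1\le D\le N-1$. A *motion* gives positions $x_i(t),y_i(t)\in\mathbb R^2$ to transmitter $i$ and receiver $i$ in each slot $t\ge1$. Positions may coincide. The motion is *$v$-admissible* if in every slot:

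1. $|x_i(t)-y_i(t)|\le\Delta$ for all $i$;
2. every closed disk of radius $\Delta$ contains at most $D+1$ transmitters;
3. every node is within distance $v$ of its position in the next slot.

The first two conditions are those of [1], whose model is the case $v=\infty$.

A transmission of pair $i$ in slot $t$ is *collision-free* if no other active transmitter is within distance $\Delta$ of $y_i(t)$. Collision-free transmissions succeed independently with probability $p\in(0,1]$, and all others fail. There is no feedback.

**Delay-Constrained Traffic Pattern.** Slots are synchronized and grouped into frames of $T$ slots. Each transmitter receives one packet when a frame starts, and the packet expires when the frame ends. The *average system timely throughput* is

$$
\liminf_{F\to\infty}\frac{\mathbb E[\text{number of packets delivered in frames }1,\dots,F]}{NF}.
$$

**Distributed Scheduling.** In a *pool scheme of size $m$*, each transmitter owns at most $m$ infinite binary sequences. In each frame it follows one of them and transmits in the slots marked 1. Its choices may have any distribution and any dependence across frames, but different transmitters choose independently. The case $m=1$ is the class of deterministic sequence schemes. ALOHA is a pool scheme of size at most $2^T$.

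The *guaranteed throughput* of a scheme is the infimum of its average system timely throughput over all $v$-admissible motions. Thus the motion may depend on the pools and the distributions, but not on the outcomes of the choices. Let $R_m^*(v)$ be the supremum of the guaranteed throughput over pool schemes of size $m$.

By [1], TDMA has the same throughput under every motion, namely

$$
R^{\mathsf{TDMA}}=1-\frac{\alpha(1-p)^{\lceil T/N\rceil}+(N-\alpha)(1-p)^{\lfloor T/N\rfloor}}{N},\qquad \alpha=T\bmod N .
$$

Here $0^0=1$. For $T\le N$ this equals $pT/N$.

## III. Deterministic Sequence Schemes

With unlimited speed, deterministic sequences are easy to defeat by bringing the active transmitters together in each slot. At speed of order $\Delta/D$, a node needs order $D$ slots to cross one communication range. It may have to meet a distant partner, and it keeps transmitting on the way. Each of those transmissions needs a partner too. We first show that all these meetings can be arranged at once.

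### A. Convoy Plans

Fix an integer $r\ge2$ and arbitrary sets $A_1,A_2,\ldots\subseteq[N]$. Call $P\subseteq[N]$ *safe* in slot $t$ if

$$
P\cap A_t=\emptyset\quad\text{or}\quad |P\cap A_t|\ge\min\{r,|A_t|\}.
$$

The set $[N]$ is safe, and a union of safe sets is safe. For $r=2$, safe sets are essentially the stopping sets of coding theory [9].

A *plan with window length $H$* consists of points $z_i(n)\in\mathbb Z^2$ for $i\in[N]$ and $n\ge0$. Window $n$ consists of slots $nH+1,\dots,(n+1)H$. Its *convoys* are the nonempty sets

$$
P_n(a,d)=\{i:\ z_i(n)=a,\ z_i(n+1)=a+d\},
$$

where $a$ is the *start* and $d$ is the *displacement*. The plan is *safe* if every convoy is safe in every slot of its window. The *load* of the plan is

$$
\sup_n\sum_d\max_a|P_n(a,d)|.
$$

Convoys with equal displacements travel in parallel and never meet. The load therefore controls crowding throughout a window.

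**Theorem 1.** *There is an absolute constant $\rho\ge1$ with the following property. For all integers $N,W\ge1$ and $r\ge2$, and all sets $A_t$, there is a safe plan with window length $W$ such that:*

- *its load is at most $\rho rW$;*
- *all its displacements satisfy $\|d\|_\infty\le5$;*
- *it uses at most $\max\{1,2N/(rW)\}$ points of $\mathbb Z^2$.*

*Proof:* The proof is in Appendices A and B. ∎

The proof starts with everyone at one point and repeatedly halves the convoys. At spatial scale $s$, the permitted load is of order $s^2$. Keeping the halves safe requires moving only a bounded number of members per slot, and a window at that scale has length of order $s\log^2 s$. The resulting relative errors are summable over the scales, so $N$ does not enter $\rho$.

**Lemma 1.** *Suppose $D+1\ge\rho r$ and $v\ge43\rho r\Delta/D$. Then there is a $v$-admissible motion in which, in every slot, the pairs are partitioned into at most $484\rho N/D$ safe sets, and all transmitters and receivers of each set occupy one point.*

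*Proof:* Apply Theorem 1 with $W=\lfloor (D+1)/(\rho r)\rfloor\ge (D+1)/(2\rho r)$. For $t=nW+j$ with $1\le j\le W$, put

$$
x_i(t)=y_i(t)=3\Delta\Big[z_i(n)+\frac jW\big(z_i(n+1)-z_i(n)\big)\Big].
$$

The speed is at most $15\sqrt2\,\Delta/W\le43\rho r\Delta/D$. Distinct convoys with the same displacement stay at least $3\Delta$ apart. A disk of radius $\Delta$ therefore contains at most one convoy of each displacement, and hence at most $\rho rW\le D+1$ transmitters. There are at most $4\rho N/D$ starts and $121$ displacements, which bounds the number of convoys. ∎

### B. Optimality of TDMA

**Theorem 2.** *There is an absolute constant $C_1$ such that the following holds whenever $v\ge C_1\Delta/D$. For any $N$ deterministic sequences, there is a $v$-admissible motion under which a transmission is collision-free only if no other transmitter in the network is active. Consequently, for all $T$ and $p$,*

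$$
R_1^*(v)=R^{\mathsf{TDMA}}.
$$

*Proof:* Let $A_t$ be the set of transmitters active in slot $t$. Take $r=2$ and $C_1=96\rho^2$. If $D+1\ge2\rho$, Lemma 1 gives the required motion.

Suppose $D+1<2\rho$, and apply Theorem 1 with $W=1$. In slot $n+1$, each group $\{i:z_i(n)=a\}$ is a union of convoys. It is therefore safe and has at most $2\rho$ members. Place its transmitters in a row at the points

$$
6\rho\Delta\,a+(3j\Delta/2,\,0),\qquad j=0,1,\dots,
$$

with the active ones first. If at least two are active, put the receiver of each active transmitter midway between that transmitter and an adjacent active one. Put every other receiver at its own transmitter.

Different rows are at least $3\Delta$ apart, so a disk of radius $\Delta$ contains at most $2\le D+1$ transmitters. The speed is at most $(5\sqrt2+\frac12)\,6\rho\Delta\le48\rho\Delta\le C_1\Delta/D$. By safety, all transmissions in slot $t$ collide whenever $|A_t|\ge2$.

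Now suppose that transmitter $i$ is the only active one in $n_i$ slots of a frame. Then $\sum_i n_i\le T$, and the expected number of packets delivered in the frame is $\sum_i[1-(1-p)^{n_i}]$. Each summand is nondecreasing and concave in $n_i$. The sum is thus largest when the $n_i$ total $T$ and differ by at most one. TDMA achieves this in every frame. ∎

When $p=1$, acknowledgments do not help a deterministic protocol. Run the protocol on a single collision channel shared by all $N$ pairs, and apply Theorem 2 to the resulting sequences. The motion reproduces the same acknowledgments, and hence the same execution.

## IV. Sequence-Pool Schemes

### A. An Upper Bound

Private choices hide which transmitters will be active. The motion can compensate by gathering $r$ possible transmitters wherever it places one.

**Theorem 3.** *There is an absolute constant $C_2$ with the following property. Let $r\ge2$ be an integer with $D\ge C_2r$ and $v\ge C_2r\Delta/D$. Then for all $m\ge1$ and $\varepsilon\in(0,1)$,*

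$$
R_m^*(v)\le\varepsilon+\frac TN+C_2\,\frac TD\,\exp\Big(-\frac{\varepsilon r}{2m}\Big).
$$

*Proof:* Take $C_2=968\rho$. Call a sequence *likely* in a frame if its owner follows it in that frame with probability at least $\varepsilon/m$. Call the transmissions made from such a sequence likely as well. In any frame, each transmitter follows an unlikely sequence with probability at most $\varepsilon$. These events contribute at most $\varepsilon$ to the throughput.

Let $A_t$ be the set of transmitters that have a likely sequence with a 1 in slot $t$, and use the motion of Lemma 1. We bound the expected number of collision-free likely transmissions in slot $t$.

If $|A_t|<r$, safety puts all of $A_t$ at one point. There is then at most one such transmission.

Otherwise, each set of the partition that meets $A_t$ contains at least $r$ of its members. They make likely transmissions independently, each with probability at least $\varepsilon/m$. Let $Y$ be the number that do. A collision-free one requires $Y=1$, and

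$$
\Pr(Y=1)\le2\,\mathbb E\,2^{-Y}\le2e^{-\varepsilon r/(2m)}.
$$

In either case the expected number is at most $1+C_2(N/D)e^{-\varepsilon r/(2m)}$. Sum over the $T$ slots of a frame and divide by $N$. ∎

### B. The Subframe Scheme

For $1\le k\le T$, let $q=\lfloor T/k\rfloor$. Divide the first $kq$ slots of each frame into $k$ *subframes* of $q$ slots. We use sequences that transmit exactly once in each subframe.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ and integer $k\ge1$ there are $c_3,C_3>0$, depending only on $\varepsilon$ and $k$, with the following property. Suppose $T\ge k$, $1\le m\le T$ and $v\le c_3m\Delta/T$. Then some pool scheme of size $m$, with sequence period at most $C_3T\ln N$, has guaranteed throughput at least*

$$
1-\Big[1-p\,(1-1/q)^{(2+\varepsilon)(D+1)}\Big]^k-\varepsilon. \tag{1}
$$

*Proof:* The proof is in Appendix C. ∎

The sequences are found by random selection and a union bound, as in the conflict-resolution schedules of Komlós and Greenberg [11]. Sampling a small pool is analogous to Ahlswede's elimination of correlation [12]. Here the union bound runs over discretized trajectories. For $m=1$ and $T=O(D)$ the period is $O(D\log N)$, whereas the GF period is at least $(D+1)^2$. Unlike the GF scheme, however, our scheme is not explicit, and its guarantee is an average over pairs.

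## V. Theoretical Comparison

### A. Comparison among Pool Sizes

**Corollary 1.** *Fix $p$ and a target $R_0\in(0,1)$. For every sufficiently large $\tau$ there are $c,C>0$, depending only on $p$, $R_0$ and $\tau$, such that the following hold whenever $T=\lceil\tau D\rceil$ and $N\ge CD$.*

1. *If $v\le cm\Delta/D$, then $R_m^*(v)\ge R_0$.*
2. *If $v\ge Cm\Delta/D$ and $m\le\max\{1,cD\}$, then $R_m^*(v)<R_0$.*
3. *If $m\ge T$, then $R_m^*(\infty)\ge R_0$.*

*Parts 1 and 3 do not need $N\ge CD$.*

*Proof:* Let $\varepsilon=(1-R_0)/2$, and choose $k$ with $(1-p/2)^k\le\varepsilon$. For large $\tau$ we have $q\ge(12+k/\varepsilon)D$.

For part 3, give everyone the same $q$ sequences, the $a$-th of which uses slot $a$ of every subframe. Let the choices be uniform. Given its own choice, a pair has at most $kD$ interferers over its $k$ transmissions. With probability at least $1-kD/q\ge1-\varepsilon$, none of them makes the same choice. The throughput is thus at least $(1-\varepsilon)^2\ge R_0$.

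For part 1 we may now assume $m\le T$. Since $(1-1/q)^{3(D+1)}\ge1/2$, the bound (1) is at least $1-2\varepsilon=R_0$. Theorem 4 applies if $c\le c_3/(\tau+1)$.

For part 2, take $C\ge C_1$ so large that $T/N<R_0/3$. Theorem 2 then settles $m=1$. For larger $m$, choose an integer $b\ge2$ with $C_2(\tau+1)e^{-R_0b/6}<R_0/3$. Apply Theorem 3 with $r=bm$ and with $R_0/3$ in place of $\varepsilon$. Its hypotheses hold if $C\ge bC_2$ and $c\le1/(bC_2)$. ∎

In the range of part 2, the tolerable speed is therefore proportional to the pool size. For deterministic schemes, the deadline needed for a fixed target changes from $O(D)$ to $\Theta(N)$ when the speed changes by a constant factor.

### B. Comparison between Static and Slowly Moving Networks

Define

$$
\kappa=\max_{\lambda>0}\big\{-\lambda\ln(1-pe^{-\lambda})\big\},
$$

and let $\lambda^*$ be a maximizer. For $p=1$ we have $\lambda^*=\ln2$ and $\kappa=(\ln2)^2$.

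**Theorem 5.** *Fix $p$. Suppose $D\to\infty$, $N/D\to\infty$ and $T/D\to\tau\in(0,\infty)$, with $v>0$ and $vD/\Delta\to0$. Then for every integer $k\ge1$,*

$$
1-(1-pe^{-2k/\tau})^k\le\liminf R_1^*(v)\le\limsup R_1^*(v)\le1-e^{-\kappa\tau/2}.
$$

*In particular, $R_1^*(v)\to1-e^{-\kappa\tau/2}$ whenever $\tau\lambda^*/2$ is an integer.*

*Proof:* The proof is in Appendix D. ∎

When $v=0$, deterministic sequences can run through all $q^{kN}$ joint choices of subframe slots, one choice per frame. This gives throughput at least $1-[1-p(1-1/q)^D]^k$. On a perfect channel, a static network therefore reaches throughput $1-2^{-k}$ in the limit with $\tau=k/\ln2$. In the regime of Theorem 5, the least sufficient value is exactly $2k/\ln2$, however small the positive speed is. The factor two comes from nodes stepping across the sharp boundary of the communication range.

## VI. Conclusion

We have found the order of the highest speed that topology-transparent scheduling tolerates under worst-case motion, and how that speed grows with private randomness. Table I summarizes the results.

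**Table I.** Regimes under the assumptions of Corollary 1.

| Pool size | Speed | Outcome |
|---|---|---|
| $m\ge1$ | $v\le cm\Delta/D$ | The target throughput is achievable |
| $m=1$ | $v\ge C\Delta/D$ | TDMA is optimal |
| $m\le cD$ | $v\ge Cm\Delta/D$ | The target throughput is not achievable |
| $m\ge T$ | Any | The target throughput is achievable |

The constants between the two speed thresholds remain open, as does an explicit construction for Theorem 4. We also do not know whether Theorem 2 holds with an absolute constant for vehicles confined to a line, since our proof uses both dimensions.

## References

[1] L. Deng, F. Liu, Y. Zhang, and W. S. Wong, "Delay-constrained topology-transparent distributed scheduling for MANETs," arXiv:2006.07668, 2020.

[2] I. Chlamtac and A. Faragó, "Making transmission schedules immune to topology changes in multi-hop packet radio networks," *IEEE/ACM Trans. Netw.*, 1994.

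[3] J.-H. Ju and V. O. K. Li, "An optimal topology-transparent scheduling method in multihop packet radio networks," *IEEE/ACM Trans. Netw.*, 1998.

[4] C. Schindelhauer, T. Lukovszki, S. Rührup, and K. Volbert, "Worst case mobility in ad hoc networks," in *Proc. ACM SPAA*, 2003.

[5] A. Fernández Anta, A. Milani, M. A. Mosteiro, and S. Zaks, "Opportunistic information dissemination in mobile ad-hoc networks: The profit of global synchrony," *Distrib. Comput.*, 2012.

[6] M. Farach-Colton, A. Fernández Anta, A. Milani, M. A. Mosteiro, and S. Zaks, "Opportunistic information dissemination in mobile ad-hoc networks: Adaptiveness vs. obliviousness and randomization vs. determinism," arXiv:1105.6151, 2011.

[7] W. S. Wong, "Transmission sequence design and allocation for wide area ad hoc networks," arXiv:1304.6496, 2013.

[8] A. E. F. Clementi, A. Monti, and R. Silvestri, "Round robin is optimal for fault-tolerant broadcasting on wireless networks," *J. Parallel Distrib. Comput.*, 2004.

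[9] C. Di, D. Proietti, I. E. Telatar, T. J. Richardson, and R. L. Urbanke, "Finite-length analysis of low-density parity-check codes on the binary erasure channel," *IEEE Trans. Inf. Theory*, 2002.

[10] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, 1981.

[11] J. Komlós and A. G. Greenberg, "An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels," *IEEE Trans. Inf. Theory*, 1985.

[12] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrsch. Verw. Gebiete*, 1978.

[13] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

[14] M. Mézard and C. Toninelli, "Group testing with random pools: Optimal two-stage algorithms," *IEEE Trans. Inf. Theory*, 2011.

[15] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, 1960.

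## Appendix

### A. A Splitting Lemma

We use the Beck–Fiala theorem [10]. Suppose each element of a finite set lies in at most $s$ members of a family of subsets, and let $a_i\in[0,1]$. Then there are $\xi_i\in\{0,1\}$ with $|\sum_{i\in P}(\xi_i-a_i)|\le s$ for every member $P$ of the family.

**Lemma 2.** *Let $h\ge2$ and $G\ge h^2$ be integers. For each $n\ge0$, let $I_n$ be a set of $H\ge1$ slots, and let $\mathcal P_n$ be a partition of $[N]$ into sets that are safe throughout $I_n$. Suppose each part of $\mathcal P_n$ meets at most $G$ parts of $\mathcal P_{n'}$ whenever $|n-n'|\le h^2$.*

*Then there are labels $b_i(n)\in\{0,1\}$ such that, for every $n\ge0$ and $P\in\mathcal P_n$, the four classes*

$$
P^{bb'}=\{i\in P:\ b_i(n)=b,\ b_i(n+1)=b'\}
$$

*are safe throughout $I_n$ and satisfy*

$$
|P^{00}|,|P^{11}|\le\Big(\frac12+\frac2h\Big)|P|+5rGHh,\qquad
|P^{01}|,|P^{10}|\le\frac{|P|}h+5rGH. \tag{2}
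$$

*Proof:* Put $L=h^2$. For $-L\le n<0$, set $\mathcal P_n=\mathcal P_0$ and $I_n=\emptyset$. The intersection hypothesis still holds.

Starting from $S_{-L}=\emptyset$, we choose sets $X_n\subseteq S_n$ and define

$$
S_{n+1}=[N]\setminus(S_n\setminus X_n). \tag{3}
$$

At time $n$, members of $S_n$ receive the label $n\bmod2$, and everyone else receives the other label. By (3), the labels that change between times $n$ and $n+1$ are exactly those of $X_n$. For $P\in\mathcal P_n$, the two classes with unchanged labels are thus $P\setminus S_n$ and $P\cap(S_n\setminus X_n)$. The other two are $P\cap X_n$ and the empty set.

We maintain the following property, which is vacuous for $n=-L$:

$$
\text{for each }P\in\mathcal P_n,\text{ both }P\cap S_n\text{ and }P\setminus S_n\text{ are safe throughout }I_n. \tag{4}
$$

*Choice of $X_n$.* A *trace* is a set $U=P\cap A_t$ with $P\in\mathcal P_j$, $t\in I_j$ and $j\in\{n,n+1\}$. Build $X_n$ in three steps.

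1. Each element lies in at most $L+1$ parts of $\mathcal P_n,\dots,\mathcal P_{n+L}$. By the Beck–Fiala theorem, choose $X_n\subseteq S_n$ so that $|P\cap X_n|$ is within $L+1$ of $|P\cap S_n|/h$ for all these parts $P$.
2. For each trace $U$, select $\min\{r,|U\cap S_n|\}$ members of $U\cap S_n$ and include them in $X_n$.
3. While some trace $U$ has between $1$ and $r-1$ members in $S_n\setminus X_n$, add those members to $X_n$.

A trace triggers step 3 at most once, since afterwards it has no members in $S_n\setminus X_n$. Hence each trace causes fewer than $2r$ additions in steps 2 and 3, and all of them lie inside that trace. At the end, every trace satisfies

$$
U\cap(S_n\setminus X_n)=\emptyset\quad\text{or}\quad|U\cap(S_n\setminus X_n)|\ge r, \tag{5}
$$

$$
U\cap X_n=U\cap S_n\quad\text{or}\quad|U\cap X_n|\ge r. \tag{6}
$$

*Safety.* Let $P\in\mathcal P_n$. The class $P\setminus S_n$ is safe by (4). The class $P\cap(S_n\setminus X_n)$ is safe by (5). The class $P\cap X_n$ is safe by (6) and (4).

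Now let $P\in\mathcal P_{n+1}$, $t\in I_{n+1}$ and $U=P\cap A_t$. The set $P\setminus S_{n+1}=P\cap(S_n\setminus X_n)$ is safe in slot $t$ by (5). By (6), the set

$$
U\cap S_{n+1}=(U\cap X_n)\cup(U\setminus S_n)
$$

either has at least $r$ members or equals $U$. Since $P$ is safe, $P\cap S_{n+1}$ is safe in both cases. This proves (4) for $n+1$.

*Sizes.* Fix $n'\ge0$ and $P\in\mathcal P_{n'}$, and let $n'-L\le n\le n'$. At most $2G$ parts of $\mathcal P_n$ and $\mathcal P_{n+1}$ meet $P$, and each gives at most $H$ traces. Therefore

$$
\Big|\,|P\cap X_n|-\frac{|P\cap S_n|}{h}\Big|\le L+1+4rGH\le5rGH. \tag{7}
$$

Taking $n=n'$ gives the second bound in (2).

For the first bound, put $\beta_n=|P\cap S_n|-|P|/(2-1/h)$. By (3),

$$
|P\cap S_{n+1}|=|P|-|P\cap S_n|+|P\cap X_n|.
$$

Together with (7), this gives $|\beta_{n+1}|\le(1-1/h)|\beta_n|+5rGH$. Iterating from $|\beta_{n'-L}|\le|P|$ yields

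$$
|\beta_{n'}|\le e^{-h}|P|+5rGHh.
$$

Since $e^{-h}\le1/h$ and $0\le 1/(2-1/h)-1/2\le1/h$, both $|P\cap S_{n'}|$ and $|P\setminus S_{n'}|$ satisfy the first bound in (2). ∎

### B. Proof of Theorem 1

For $\ell\ge0$, put $h_\ell=(\ell+1)^2$, and let $w_\ell$ be the least power of two that is at least $h_\ell2^{\ell/2}$. Then $w_0=1$, and $w_{\ell-1}$ divides $w_\ell$. Define

$$
\Lambda_\ell=2^{\lceil\ell/2\rceil}\mathbb Z\times2^{\lfloor\ell/2\rfloor}\mathbb Z,
\qquad u_\ell=3\sum_{j>\ell}j^{-2}<5.
$$

For $\ell\ge1$, let $e_\ell$ be the vector of length $2^{\lfloor(\ell-1)/2\rfloor}$ that points right for odd $\ell$ and up for even $\ell$. Then $\Lambda_{\ell-1}$ is the disjoint union of $\Lambda_\ell$ and $\Lambda_\ell+e_\ell$.

Let $K\ge0$ be the least integer with $2^KrW\ge N$. Set $\rho_K=1$ and

$$
\rho_{\ell-1}=(1+8/h_\ell)\,\rho_\ell+2\cdot30^7\,h_\ell^{12}\,2^{-\ell/2}. \tag{8}
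$$

For $\ell=K,\dots,0$ we construct a safe plan with window length $w_\ell W$ that has three properties:

- **(a)** Its points lie in $\Lambda_\ell$ and in the axis-parallel rectangle with opposite corners $0$ and $e_{\ell+1}+\dots+e_K$.
- **(b)** Its displacements satisfy $\|d\|_\infty\le u_\ell w_\ell$.
- **(c)** Its load is at most $\rho_\ell2^\ell rW$.

At level $K$, keep everyone at the origin. Now suppose that the plan $z$ at level $\ell\ge1$ is given. Write $h=h_\ell$ and $H=w_\ell W\le2h2^{\ell/2}W$.

*Splitting.* The spacings of $\Lambda_\ell$ are at least $2^{(\ell-1)/2}$. So for each integer $j\ge1$, at most $(30hj)^2$ lattice points lie within sup-distance $5jw_\ell$ of a given lattice point. By (b), there are at most $V=(30h)^2$ possible displacements. Moreover, a convoy meets at most

$$
G=(30h^3)^2V=30^4h^8
$$

convoys of any window at most $h^2$ windows away. Apply Lemma 2 to the partitions into convoys, and put

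$$
\tilde z_i(n)=z_i(n)+b_i(n)e_\ell\in\Lambda_{\ell-1}.
$$

*Shortening the windows.* Let $g=w_\ell/w_{\ell-1}$, and let $Q$ round each coordinate down to the lattice $\Lambda_{\ell-1}$. Define the new plan by

$$
z_i'(ng+j)=Q\Big(\tilde z_i(n)+\frac jg\big(\tilde z_i(n+1)-\tilde z_i(n)\big)\Big),\qquad0\le j\le g.
$$

The two definitions agree at each common endpoint.

Members of one class $P^{bb'}$ follow the same path throughout the old window. Each new convoy is thus a union of classes, so the new plan is safe. Adding $b_i(n)e_\ell$ enlarges the rectangle by $e_\ell$, and neither interpolation nor rounding down leaves the enlarged rectangle. This proves (a).

*Displacements.* We have $\|e_\ell\|_\infty\le2^{(\ell-1)/2}$, and the spacings of $\Lambda_{\ell-1}$ are at most $2^{\ell/2}$. Each new displacement therefore has sup-norm at most

$$
\frac{u_\ell w_\ell}{g}+(1+\sqrt2)\,2^{(\ell-1)/2}
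\le\Big(u_\ell+\frac3{\ell^2}\Big)w_{\ell-1}=u_{\ell-1}w_{\ell-1}.
$$

This proves (b).

*Load.* Fix an old window. For each old displacement $d$, arrange the classes of the convoys with displacement $d$ into three *families*:

- all classes $P^{00}$ and $P^{11}$;
- all classes $P^{01}$;
- all classes $P^{10}$.

Under $\tilde z$, the classes in one family have a common displacement and distinct starts in $\Lambda_{\ell-1}$. For the first family, distinctness uses $e_\ell\notin\Lambda_\ell$. Since $Q$ commutes with translations by $\Lambda_{\ell-1}$, the same holds under $z'$ in each new window.

Thus, in a new window, each family contributes to just one displacement and puts at most one class in each convoy. The load of that window is at most the sum, over all families, of the largest class size in the family. By (2), this sum is at most

$$
\Big(\frac12+\frac4h\Big)\rho_\ell2^\ell rW+15rGHhV\le\rho_{\ell-1}2^{\ell-1}rW,
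$$

where the inequality follows from (8). This proves (c) and completes the induction.

At level $0$ the window length is $W$, and the displacements have sup-norm less than $5$. The rectangle in (a) contains exactly $2^K\le\max\{1,2N/(rW)\}$ integer points. Finally, (8) gives

$$
\rho_0\le\rho:=\Big(1+2\cdot30^7\sum_{\ell\ge1}(\ell+1)^{24}2^{-\ell/2}\Big)\prod_{\ell\ge1}\Big(1+\frac8{(\ell+1)^2}\Big)<\infty.\qquad∎
$$

### C. Proof of Theorem 4

Rescale so that $\Delta=1$. Choose $\sigma\in(0,1/4)$ with $\arccos(4\sigma)/\pi\ge1/(2+\varepsilon)$. Put $\delta=\sigma^2/5$ and $D'=(2+\varepsilon)(D+1)$.

*1) Slightly larger disks.* We claim that a disk of radius $1+5\delta$ contains at most $D'$ transmitters in any slot. Center it at the origin, and consider the unit disk centered at $\sigma\omega$, where $\omega$ is a uniformly random unit vector. This unit disk contains every point with $|x|\le1/2$. If $1/2<|x|\le1+\sigma^2$ and the angle between $x$ and $\omega$ has cosine at least $4\sigma$, then

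$$
|x-\sigma\omega|^2\le(1+\sigma^2)^2-4\sigma^2+\sigma^2\le1.
$$

Each transmitter in the larger disk is therefore covered with probability at least $1/(2+\varepsilon)$. At most $D+1$ are covered for each $\omega$, and the claim follows by taking expectations.

*2) Discretizing the motion.* Let $B\ge1$ be an integer, to be chosen in terms of $\varepsilon$ and $k$. Set

$$
c_3=\frac{\delta}{2B},\qquad F=B\lceil\ln N\rceil,\qquad J=m\lceil\ln N\rceil.
$$

Divide a period of $F$ frames into *epochs* of $\lceil BT/m\rceil\le2BT/m$ slots, the last possibly shorter. There are at most $J$ epochs. A node moves at most $\delta$ over the length of an epoch.

At the start of each epoch, round all positions to nearest points $\hat x_i,\hat y_i$ of $\delta\mathbb Z^2$. Throughout the epoch, each node is within $2\delta$ of its rounded position. For $j\ne i$, write $j\to i$ if $|\hat x_j-\hat y_i|\le1+4\delta$. This relation has three properties:

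- Every interferer $j$ of receiver $i$ during the epoch satisfies $j\to i$.
- For each $i$, at most $D'$ indices $j$ satisfy $j\to i$, by step 1.
- If $j\neq i$ and $\hat x_j=\hat x_i$, then $j\to i$, since $|\hat x_i-\hat y_i|\le1+2\delta$.

Call the list of these relations over the period a *history*.

*3) Counting histories.* A rounded position changes by at most $3\delta$ between consecutive epochs, which leaves at most $49$ possible increments. Join two of the $2N$ nodes if their first rounded positions are within $2+6\delta J$. Nodes in different components of this graph never have rounded positions within $1+4\delta$ of each other.

A history is therefore determined by all the increments, a rooted spanning forest of this graph, and the initial offset of each node from its parent. The number of histories is at most

$$
49^{2NJ}\big[2N(4/\delta+12J+1)^2\big]^{2N}\le e^{bNJ},
$$

where $b$ depends only on $\delta$. Here we used $J\ge\max\{1,\ln N\}$.

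*4) Random pools.* For each transmitter, each of its $m$ sequences and each of the $kF$ subframes, choose one slot independently and uniformly. This makes $NmkF$ random variables.

Fix a history, together with rounded positions that produce it. Call a transmission by $i$ *clear* if no simultaneously active $j$ satisfies $j\to i$. Clear transmissions are collision-free under every motion with this history.

For a selection $a\in[m]^N$ of one sequence per transmitter, let $n_{i,f}(a)$ be the number of clear transmissions of pair $i$ in frame $f$. Define

$$
\Phi=m^{-N}\sum_{a\in[m]^N}\ \sum_{i=1}^N\sum_{f=1}^F\big[1-(1-p)^{n_{i,f}(a)}\big].
$$

For given pools and uniform private choices, $\Phi$ is a lower bound on the expected number of packets delivered in the period.

For fixed $a$, each transmission of pair $i$ is clear with probability at least $(1-1/q)^{D'}$, independently across subframes. Hence

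$$
\mathbb E\Phi\ge NF\Big(1-\big[1-p(1-1/q)^{D'}\big]^k\Big).
$$

*5) Concentration.* Suppose one transmission of $j$ is added or removed. This changes the status of a transmission by $i\ne j$ in that slot only if $j\to i$ and no other active transmitter $l$ satisfies $l\to i$. By the third property in step 2, all such indices $i$ have distinct points $\hat x_i$. These points lie within $2+6\delta\le3$ of $\hat x_j$, so there are at most $Z=(6/\delta+1)^2$ of them.

Changing one random variable moves one transmission, and it affects only a fraction $1/m$ of the selections $a$. It thus changes $\Phi$ by at most $(2Z+1)/m$.

McDiarmid's inequality [13] states that a function of $n$ independent variables, with one-variable differences at most $d$, falls at least $s$ below its mean with probability at most $e^{-2s^2/(nd^2)}$. With $\gamma=2\varepsilon^2/[k(2Z+1)^2]$, it gives

$$
\Pr(\Phi\le\mathbb E\Phi-\varepsilon NF)\le e^{-\gamma NFm}=e^{-\gamma BNJ}.
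$$

Choose $B>b/\gamma$. By the union bound, some choice of pools has $\Phi>\mathbb E\Phi-\varepsilon NF$ for every history. Repeat these sequences with period $FT\le3BT\ln N$. The bound (1) then holds in every period of every $v$-admissible motion. ∎

### D. Proof of Theorem 5

For the lower bound, apply Theorem 4 with $m=1$, pass to the limit, and let $\varepsilon\to0$.

The upper bound combines two known devices. One is moving nodes a very short distance across the boundary of the range, as in [6]. The other is the correlation argument used for group testing in [14].

*1) Clusters of size $2(D-1)$.* Let $K=2(D-1)$ and $\eta=\min\{v,\Delta\}/2$. Given any $K$ pairs, arrange them on a line. Half of the transmitters rest at $\Delta+\eta$, with their receivers at $\eta$. The other half rest at $-(\Delta+\eta)$, with their receivers at $-\eta$.

In each slot in which at least two of these transmitters are active, move exactly two active ones a distance $2\eta$ toward the origin for that slot. Both are then within $\Delta$ of every receiver of the cluster, so all transmissions of the cluster collide.

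A disk of radius $\Delta$ contains at most one of the two resting points, and hence at most $(D-1)+2$ transmitters. Each transmitter stays within $\Delta$ of its receiver, and the speed is at most $2\eta\le v$.

Partition the pairs uniformly at random into clusters of size $K$, leaving fewer than $K$ pairs over. Place the clusters and the leftover pairs far apart. Every outcome gives a $v$-admissible motion.

*2) Loss in one frame.* Fix the deterministic sequences and a frame. Let $S_i$ be the set of slots that transmitter $i$ uses in the frame, let $A_t$ be the set of transmitters active in slot $t$, and put $n_t=|A_t|$. If the other members of its cluster form the set $M$, pair $i$ loses its packet with probability

$$
f_i(M)=\prod_{t\in S_i}\big(1-p\,\mathbf 1\{M\cap A_t=\emptyset\}\big).
$$

Pair $i$ is left over with probability at most $K/N$. Conditional on its not being left over, $M$ is a uniform $(K-1)$-subset of the other pairs.

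Fix $\gamma\in(0,1)$. Let $M'$ contain each other pair independently with probability $\theta=(1-\gamma)(K-1)/N$. Since $f_i$ is increasing and takes values in $[0,1]$, Chebyshev's inequality gives

$$
\mathbb Ef_i(M)\ge\mathbb Ef_i(M')-\Pr(|M'|>K-1)\ge\mathbb Ef_i(M')-\frac1{\gamma^2(K-1)}.
$$

Harris's inequality [15] states that, under a product measure on subsets, the mean of a product of nonnegative increasing functions is at least the product of their means. Hence

$$
\mathbb Ef_i(M')\ge\prod_{t\in S_i}\big(1-pe^{-\theta(n_t-1)}\big).
$$

Let $\mathcal G$ be the set of pairs that use only slots with $n_t\ge1/\gamma$. Then $|\mathcal G|\ge N-T/\gamma=(1-o(1))N$. For such slots $n_t-1\ge(1-\gamma)n_t$, so the definition of $\kappa$ gives

$$
-\ln\big(1-pe^{-\theta(n_t-1)}\big)\le\frac{\kappa}{(1-\gamma)\theta n_t}.
$$

Slot $t$ belongs to exactly $n_t$ of the sets $S_i$. By Jensen's inequality,

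$$
\frac1{|\mathcal G|}\sum_{i\in\mathcal G}\mathbb Ef_i(M')
\ge\exp\Big(-\frac{\kappa T}{(1-\gamma)\theta|\mathcal G|}\Big)
=\exp\Big(-\frac{\kappa\tau}{2(1-\gamma)^2}\Big)+o(1).
$$

*3) Passing to one motion.* All the error terms are uniform in the frame and in the sequences. Averaged over the random partition, the throughput of every frame is therefore at most

$$
1-\exp\Big(-\frac{\kappa\tau}{2(1-\gamma)^2}\Big)+o(1).
$$

By Fatou's lemma, some fixed partition gives a long-run throughput no larger than this. Letting $\gamma\to0$ proves the upper bound.

Finally, if $k=\tau\lambda^*/2$ is an integer, then $(1-pe^{-2k/\tau})^k=e^{-\kappa\tau/2}$, so the two bounds coincide. ∎
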